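# The Best Surrogate for a Composite Binary Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex composite binary loss is usually either replaced by a convex surrogate or minimised locally as it stands. We show that both can be the wrong choice. We judge a surrogate by the worst regret of its stationary points, relative to the best hypothesis in a convex class. We determine this ratio exactly for every smooth surrogate and exhibit a best one. The optimal ratio is the largest factor by which a score uncorrelated with the label can beat the best constant forecast. Gradient boosting with the best surrogate is optimal among all boosting algorithms: it attains the ratio with a number of weak learner calls independent of the size $N$ of the base class, while any smaller ratio needs $\Omega(N)$ calls. We also find the best convex surrogate and show that tuning it to the data gains nothing in the worst case. Convexity can be arbitrarily expensive: for every $\epsilon>0$ there is a loss all of whose stationary points are within a factor $1+\epsilon$ of optimal, but for which every convex surrogate loses a factor $1/\epsilon$. For square loss with the usual sigmoidal links, a surrogate of logarithmic growth is optimal up to a constant.

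## 1 Introduction

A *proper* loss rewards honest estimates of a class probability. A *link* translates between probabilities and the real-valued scores of a predictor, and the two together form a *composite* loss. A *surrogate* is a second loss that is given to the optimiser in place of the one by which the result will be judged.

Reid and Williamson (2010) determined which composite losses are convex. They also asked which surrogate is best, and proposed searching the convex losses for one that suits the problem at hand. The reason for requiring convexity is that local search then finds a global minimiser of the surrogate. But that minimiser has no value in itself. What matters is that local search stops somewhere good for the *original* loss. This suggests the following question.

> Given a proper composite loss, which surrogate, convex or not, has the best stationary points? Can a more elaborate algorithm do better than local search on that surrogate?

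Two candidates have been studied, mostly for square loss. One is the loss itself. It can have exponentially many local minima (Auer et al., 1995), but gradient descent on it gives a constant-factor approximation when the slope of the inverse link is bounded above and below (Frei et al., 2020). The other is the convex *matching* loss of the link (Helmbold et al., 1999). Gollakota et al. (2023) proved a factor $\beta/\alpha$ for it when the slope lies in $[\alpha,\beta]$. These are upper bounds for particular surrogates. We give exact answers for all surrogates, and show that in general neither candidate is best.

In §2 we fix the setting and define the *ratio* of a surrogate.

In §3 we show that a surrogate has ratio at most $C$ exactly when it is proper and a multiple of its weight function lies between two explicit curves.

In §4 we deduce a best surrogate and a probabilistic formula for its ratio $C^*$.

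In §5 we prove that no boosting algorithm improves on $C^*$ unless its number of weak learner calls is proportional to the size of the base class. This holds even with unlimited computation and arbitrary output predictors.

In §6 we find the best convex surrogate and compare it with the best surrogate. We conclude in §7. Appendix A contains the example in which the two are arbitrarily far apart.

## 2 Losses, Regrets and Stationary Points

Labels lie in $\{-1,1\}$. Random variables are set in sans-serif type, $x\wedge y$ is the minimum, and $[\![\cdot]\!]$ is an indicator. For a differentiable function $f$ we put $f[u,v]:=(f(u)-f(v))/(u-v)$ and $f[v,v]:=f'(v)$.

### 2.1 The Reference Loss

Scores lie in a compact interval $\mathcal V$ of positive length. We fix a continuously differentiable inverse link $q\colon\mathcal V\to(0,1)$ with $q'>0$. We also fix a strictly proper loss whose weight function $w\colon(0,1)\to(0,\infty)$ is continuous and satisfies $\int_0^1c(1-c)w(c)\,dc<\infty$. Their composition is the *reference loss*.

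The regret of a forecast $p\in(0,1)$, when the positive label has probability $\eta\in[0,1]$, is
$$D(\eta,p)=\int_p^\eta(\eta-c)\,w(c)\,dc .$$
This is a Bregman divergence (Savage, 1971; Buja et al., 2005). In particular, if $\mathsf P\in[0,1]$ has mean $\bar p\in(0,1)$, then
$$\mathbb E D(\mathsf P,p)=\mathbb E D(\mathsf P,\bar p)+D(\bar p,p). \tag{1}$$
We can write $D(\eta,p)=(\eta-p)^2\omega(\eta,p)$, where $\omega$ is positive and continuous on $[0,1]\times q(\mathcal V)$ and $\omega(p,p)=w(p)/2$.

The *conditional regret* of a score $v$ is $R(\eta,v):=D(\eta,q(v))$. Its derivative in $v$ is $(q(v)-\eta)\rho(v)$, where
$$\rho(v):=w(q(v))\,q'(v).$$
This is the intrinsic weight of Reid and Williamson (2010, §4.1), regarded as a function of the score. Let $T$ be an antiderivative of $\rho$. Then
$$R(\eta,v)-R(\eta,u)=(\eta-q(v))(T(u)-T(v))-D(q(v),q(u)), \tag{2}$$
since both sides are affine in $\eta$, have the same slope, and agree at $\eta=q(v)$.

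A *problem* consists of a distribution of examples $(\mathsf X,\mathsf Y)$ and a non-empty convex set $\mathcal H$ of measurable functions $h\colon\mathcal X\to\mathcal V$. With $\eta(x):=\Pr(\mathsf Y=1\mid\mathsf X=x)$, the *full regret* and its best value in the class are
$$\mathcal R(h):=\mathbb E\,R(\eta(\mathsf X),h(\mathsf X)),\qquad \mathcal R_{\mathcal H}:=\inf_{g\in\mathcal H}\mathcal R(g).$$
We usually omit the argument $\mathsf X$ inside expectations.

### 2.2 Surrogates

A *surrogate* $\lambda$ is a pair of continuously differentiable partial losses $\lambda_1,\lambda_{-1}\colon\mathcal V\to\mathbb R$. Its risk is $\mathbb L_\lambda(h):=\mathbb E\lambda_{\mathsf Y}(h(\mathsf X))$. Put $\lambda'(\eta,v):=\eta\lambda_1'(v)+(1-\eta)\lambda_{-1}'(v)$. A hypothesis $h\in\mathcal H$ is *stationary* if
$$\mathbb E[\lambda'(\eta,h)(g-h)]\ge0\quad\text{for all }g\in\mathcal H .$$
Local minimisers of $\mathbb L_\lambda$ are stationary. If $\lambda$ is convex, the stationary hypotheses are exactly the global minimisers.

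**Definition 1.** The *ratio* $C(\lambda)$ is the least $C\ge1$ such that $\mathcal R(h)\le C\,\mathcal R_{\mathcal H}$ for every problem and every stationary $h$. It is infinite if there is no such $C$.

This is a worst-case, local version of the surrogate penalty of Reid and Williamson (2010, §7.1). In combinatorial optimisation, changing an objective in order to improve its local optima is called *non-oblivious local search* (Khanna et al., 1998; Filmus and Ward, 2014).

## 3 The Ratio of a Surrogate Loss

### 3.1 Properness is Necessary

We say that $\lambda$ has *weight* $\sigma$ if $\sigma\colon\mathcal V\to(0,\infty)$ is continuous and
$$\lambda'(\eta,v)=(q(v)-\eta)\,\sigma(v). \tag{3}$$
Such a surrogate is a strictly proper composite loss with the same link as the reference loss. Each $\sigma$ determines one up to additive constants, and we write $C(\sigma)$ for its ratio. The reference loss has weight $\rho$, and the matching loss has weight $1$.

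**Lemma 2.** *Every surrogate with finite ratio has a weight.*

**Proof.** We use problems with a single instance. Suppose $\lambda'(q(v),v)\ne0$ at an interior point $v$. Take $\eta=q(v)$ and let $\mathcal H$ be a small interval centred at $v$. The surrogate risk is minimised at an endpoint, which has positive regret, whereas $\mathcal R_{\mathcal H}=0$. So a finite ratio forces $\lambda'(q(v),v)=0$ in the interior, and by continuity on all of $\mathcal V$. This gives (3) with $\sigma=\lambda_{-1}'-\lambda_1'$.

Now suppose $\sigma(v)\le0$. Take $u\ne v$ and $\eta=q(u)$, and let $\mathcal H$ be the interval between $u$ and $v$. Then $v$ is stationary and has positive regret, and again $\mathcal R_{\mathcal H}=0$. ∎

### 3.2 Two Envelopes

For $C\ge1$, $\eta\in[0,1]$ and $u,v\in\mathcal V$, define
$$S_C(\eta,u,v):=R(\eta,v)-C\,R(\eta,u),\qquad G(\eta,u,v):=(\eta-q(v))(u-v).$$
Here $v$ is the current score and $u$ is a competitor's. The first quantity is the amount by which $v$ misses the guarantee. The second, multiplied by $\sigma(v)$, is the rate at which the surrogate decreases as $v$ moves towards $u$. The *lower* and *upper envelopes* are
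$$a_C(v):=\sup_{\eta,u\,:\,G>0}\frac{S_C}{G},\qquad b_C(v):=\inf_{\eta,u\,:\,G<0}\frac{S_C}{G}.$$
Since $S_C\le0$ wherever $G=0$, for any real $s$ we have
$$a_C(v)\le s\le b_C(v)\iff S_C(\eta,u,v)\le s\,G(\eta,u,v)\ \text{ for all }\eta,u. \tag{4}$$

Let $k_\pm:=C\pm\sqrt{C(C-1)}$. Then $k_+k_-=C$ and $k_++k_-=2C$, so $k_+\le2C$ and $k_-\ge\frac12$.

**Lemma 3.** *The envelopes are finite and continuous, and*
$$k_-\rho(v)\le a_C(v)\le\max\rho,\qquad 4(C-1)\min q'\,\min\omega\le b_C(v)\le k_+\rho(v).$$

**Proof.** When $G\neq0$, put $t:=(q(u)-q(v))/(\eta-q(v))$, which has the sign of $G$. By (2),
$$\frac{S_C}{G}=T[u,v]-q[u,v]\left(t\,\omega(q(v),q(u))+(C-1)\frac{(1-t)^2}{t}\,\omega(\eta,q(u))\right). \tag{5}$$
Both terms in the parentheses have the sign of $t$, and $(1-t)^2/|t|\ge4$ for $t<0$. This gives the upper bound on $a_C$ and the lower bound on $b_C$.

If $v$ and $t$ are fixed and $u\to v$, then (5) tends to $\rho(v)\varphi(t)$, where
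$$\varphi(t):=1-\frac t2-(C-1)\frac{(1-t)^2}{2t}=C-\frac{Ct}{2}-\frac{C-1}{2t}.$$
We have $\sup_{t>0}\varphi=k_-$ and $\inf_{t<0}\varphi=k_+$. This gives the other two bounds.

The condition $G>0$ is open, so $a_C$ is lower semicontinuous. For upper semicontinuity, by compactness it suffices to show that $\limsup S_C/G\le a_C(v)$ along every sequence $(\eta_n,u_n,v_n)\to(\eta,u,v)$ on which $G>0$. This is clear if $G(\eta,u,v)>0$. There are three other cases.

- If $\eta=q(v)$ and $u\ne v$, then $t_n\to\infty$ and (5) tends to $-\infty$.
- If $\eta\ne q(v)$ and $u=v$, then $t_n\to0$. So (5) tends to $-\infty$ when $C>1$, and to $\rho(v)=k_-\rho(v)$ when $C=1$.
- If $\eta=q(v)$ and $u=v$, then (5) equals $\rho(v)+o(1)-(1+o(1))\rho(v)(1-\varphi(t_n))$. Its upper limit is at most $k_-\rho(v)$.

In each case the upper limit is at most $k_-\rho(v)\le a_C(v)$. The argument for $b_C$ is the same with signs reversed and $k_+$ in place of $k_-$. ∎

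### 3.3 A Characterisation of the Ratio

The next lemma supplies the bad problems for all our results about surrogates.

**Lemma 4.** *Suppose $\theta>0$ and $\theta\,a_C(v_1)>b_C(v_2)$. Then there is a problem with two instances, in which $\mathcal H$ is a segment with an endpoint $h$, such that:*

1. *$\mathcal R(h)>C\,\mathcal R_{\mathcal H}$;*
2. *$h$ is a strict local minimiser of every surrogate whose weight satisfies $\sigma(v_2)\ge\theta\sigma(v_1)$.*

**Proof.** Write $S_i,G_i$ for the values of $S_C,G$ at $(\eta_i,u_i,v_i)$. We can choose $(\eta_1,u_1)$, $(\eta_2,u_2)$ and $\theta'\in(0,\theta)$ so that
$$G_1>0>G_2\qquad\text{and}\qquad\theta'S_1/G_1>S_2/G_2 .$$
Give instances $1$ and $2$ probabilities proportional to $\theta'/G_1$ and $-1/G_2$. Set $\eta(i)=\eta_i$, $h(i)=v_i$ and $g(i)=u_i$, and let $\mathcal H$ be the segment from $h$ to $g$.

Then $\mathcal R(h)-C\mathcal R(g)$ is a positive multiple of $\theta'S_1/G_1-S_2/G_2>0$. The derivative of the surrogate risk at $h$ in the direction $g-h$ is a positive multiple of $\sigma(v_2)-\theta'\sigma(v_1)>0$. ∎

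**Theorem 5.** *A surrogate has ratio at most $C$ if and only if it has a weight $\sigma$ and there is a constant $r>0$ such that*
$$a_C(v)\le r\,\sigma(v)\le b_C(v)\qquad\text{for all }v\in\mathcal V .$$

**Proof.** Suppose $r$ exists. By (4), all $g,h\in\mathcal H$ satisfy
$$\mathcal R(h)-C\,\mathcal R(g)\le r\,\mathbb E[\sigma(h)\,G(\eta,g,h)]. \tag{6}$$
The right side is at most $0$ when $h$ is stationary.

Conversely, suppose the ratio is at most $C$. There is a weight $\sigma$ by Lemma 2. If no $r$ exists, then $a_C(v_1)/\sigma(v_1)>b_C(v_2)/\sigma(v_2)$ for some $v_1,v_2$. Lemma 4 with $\theta=\sigma(v_2)/\sigma(v_1)$ now gives a contradiction. ∎

The proof combines a variational inequality with a pointwise bound that is tight on two points. The same pattern is used to compute the price of anarchy in routing (Roughgarden, 2003; Correa et al., 2004).

## 4 The "Best" Surrogate Loss

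Theorem 5 constrains the weight separately at each score, so the surrogate can be optimised point by point. Define
$$C^*:=\min\{C\ge1:\ a_C(v)\le b_C(v)\text{ for all }v\in\mathcal V\}.$$
The set is non-empty by Lemma 3. It is closed because it is defined by non-strict inequalities that are affine in $C$.

**Theorem 6.** *The surrogate with weight $\sigma^*:=a_{C^*}$, that is, with*
$$\lambda_1'(v)=-(1-q(v))\,a_{C^*}(v),\qquad\lambda_{-1}'(v)=q(v)\,a_{C^*}(v),$$
*has ratio $C^*$, and no surrogate has a smaller ratio. Moreover, $C^*=1$ if and only if the reference loss is convex.*

**Proof.** By Lemma 3, $\sigma^*$ is positive and continuous, so the first two claims follow from Theorem 5. When $C=1$, Lemma 3 gives $b_1\le\rho\le a_1$. Thus $C^*=1$ if and only if $a_1=b_1=\rho$. By (4), this says that every function $R(\eta,\cdot)$ lies above all its tangents. ∎

If $1\le C<C^*$, Lemma 4 applies with $v_1=v_2$ and $\theta=1$. So there is a single problem on which a single hypothesis misses the factor $C$ and is a strict local minimiser for *every* weight.

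The constant $C^*$ also has a description that does not mention surrogates.

**Theorem 7.** *$C^*$ is the least $C\ge1$ such that*
$$\mathbb E D(\mathsf P,\mathbb E\mathsf P)\le C\,\mathbb E R(\mathsf P,\mathsf U) \tag{7}$$
*for all uncorrelated $\mathsf P\in[0,1]$ and $\mathsf U\in\mathcal V$ with $0<\mathbb E\mathsf P<1$. If $1\le C<C^*$, then (7) fails for such a pair taking three values.*

**Proof.** Let $\mathsf P,\mathsf U$ be uncorrelated and put $v=\mathbb E\mathsf U$. Then $\mathbb EG(\mathsf P,\mathsf U,v)=0$, so (1) and (4) give
$$\mathbb ED(\mathsf P,\mathbb E\mathsf P)\le\mathbb ER(\mathsf P,v)\le C^*\,\mathbb ER(\mathsf P,\mathsf U).$$

Now let $1\le C<C^*$. There are triples $(\eta_1,u_1,v)$ and $(\eta_2,u_2,v)$ with $G_1>0>G_2$ and $S_1/G_1>S_2/G_2$. Write $\langle\cdot\rangle_\pi$ for the average over these triples with weights $\pi$ and $1-\pi$. The affine function $\pi\mapsto\langle G\rangle_\pi$ changes sign at some $\pi_0\in(0,1)$, and $\langle S\rangle_{\pi_0}>0$.

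Let $(\mathsf P,\mathsf U)$ equal $(\eta_1,u_1)$, $(\eta_2,u_2)$ and $(q(v),v)$ with probabilities $\tau\pi$, $\tau(1-\pi)$ and $1-\tau$. Then
$$\operatorname{Cov}(\mathsf P,\mathsf U)=\tau\langle G\rangle_\pi-\tau^2\langle\eta-q(v)\rangle_\pi\langle u-v\rangle_\pi .$$
For small $\tau>0$ the intermediate value theorem gives a zero $\pi=\pi_\tau$, with $\pi_\tau\to\pi_0$ as $\tau\to0$. For this choice, (1) gives
$$\mathbb ED(\mathsf P,\mathbb E\mathsf P)-C\,\mathbb ER(\mathsf P,\mathsf U)=\tau\langle S\rangle_{\pi_\tau}-D(\mathbb E\mathsf P,q(v)).$$
Since $\mathbb E\mathsf P=q(v)+O(\tau)$, the last term is $O(\tau^2)$. So the right side is positive for small $\tau$. ∎

Think of $\mathsf P$ as the true class probability. The left side of (7) is the regret of the best constant forecast. Thus $C^*$ is the largest factor by which a score uncorrelated with the label can beat that forecast.

## 5 Optimality Among Boosting Algorithms

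A learner need not minimise a fixed loss. It could change the loss as it goes, recalibrate its scores, or combine hypotheses non-linearly. We now show that none of this improves on $C^*$ when the class is accessed through a weak learner.

A *boosting problem* has $\mathcal H=\operatorname{conv}\mathcal F$, where $\mathcal F$ is a set of at most $N$ *base classifiers*, each taking values in the two endpoints of $\mathcal V$. Given finitely many pairs $(x_i,c_i)\in\mathcal X\times\mathbb R$, the *weak learner* returns an $f\in\mathcal F$ that maximises $\sum_ic_if(x_i)$. In other words, it minimises a weighted classification error exactly. Ties are broken by an ordering of $\mathcal F$ that is part of the problem.

A *booster* is a randomised algorithm that is told $N$, draws $m$ independent examples, and calls the weak learner at most $K$ times. The numbers $m$ and $K$ may depend on the problem only through $N$. The booster can evaluate the returned classifiers anywhere, but has no other access to $\mathcal F$. Its computation is unrestricted, and it may output any $\hat\eta\colon\mathcal X\to(0,1)$. It *achieves* $(C,\epsilon)$ if on every boosting problem
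$$\mathbb E\,D(\eta(\mathsf X),\hat\eta(\mathsf X))\le C\,\mathcal R_{\mathcal H}+\epsilon,$$
where the expectation includes the sample and the booster's own randomness.

**Theorem 8.**

1. *For every $\epsilon>0$, gradient boosting with the weight $\sigma^*$ achieves $(C^*,\epsilon)$ with $K$ independent of $N$ and $m=O(K\epsilon^{-2}\log2N)$. Its output is $q\circ h$ for some $h\in\mathcal H$.*
2. *For every $1\le C<C^*$ there are $\epsilon,c>0$ such that, for all large $N$, no booster with $K\le cN$ achieves $(C,\epsilon)$, however large $m$ is.*

The algorithm in the first part is functional gradient descent (Mason et al., 1999). We analyse it by the usual argument for non-convex Frank–Wolfe iterations (Lacoste-Julien, 2016).

**Proof of part 1.** Let $\lambda$ have weight $\sigma^*$, and put
$$\gamma(h,f):=\mathbb E[\sigma^*(h)\,G(\eta,f,h)],\qquad\gamma(h):=\max_{f\in\mathcal F}\gamma(h,f).$$
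As $\gamma(h,f)$ is affine in $f$, inequality (6) gives $\mathcal R(h)\le C^*\mathcal R_{\mathcal H}+\gamma(h)$ for every $h\in\mathcal H$.

Obtain $h_1\in\mathcal F$ from an arbitrary call. In round $j$, draw fresh examples $(x_i,y_i)$ and call the weak learner with
$$c_i=\sigma^*(h_j(x_i))\,\big([\![y_i=1]\!]-q(h_j(x_i))\big).$$
If it returns $f_j$, set $h_{j+1}=(1-s)h_j+sf_j$.

The classifier $f_j$ maximises an empirical mean of bounded variables whose expectation is $\gamma(h_j,f)$. By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}\log2N)$ examples per round ensure that $\mathbb E\gamma(h_j,f_j)\ge\mathbb E\gamma(h_j)-\epsilon/3$. Since $\lambda'_{\pm1}$ are uniformly continuous, we can fix $s\in(0,1]$, independently of the problem, so that
$$\mathbb L_\lambda(h_{j+1})\le\mathbb L_\lambda(h_j)-s\,\gamma(h_j,f_j)+s\epsilon/3 .$$
Summing over $k$ rounds gives
$$\frac1k\sum_{j=1}^k\mathbb E\gamma(h_j)\le\frac{2\epsilon}3+\frac{2\max_{y,v}|\lambda_y(v)|}{sk}.$$
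Choose $k$ so that this is at most $\epsilon$, and output $q\circ h_j$ for a uniformly random $j\le k$. ∎

For the lower bound, we hide the score $\mathsf U$ of Theorem 7 as the average of a few base classifiers, each of which is independent of the observed labels. Kalai and Servedio (2005) proved a black-box lower bound of a different kind, for boosting under label noise.

**Proof of part 2.** Take a three-valued uncorrelated pair $(\mathsf P,\mathsf U)$ violating (7). Put $\Delta:=\mathbb ED(\mathsf P,\mathbb E\mathsf P)$ and $\bar u:=\mathbb E\mathsf U$. A *rounding* of $u\in\mathcal V$ is a random endpoint of $\mathcal V$ with mean $u$. Let $\mathsf U_J$ be the average of $J$ conditionally independent roundings of $\mathsf U$. By continuity of $R$, we can fix $J$ so that
$$3\epsilon:=\Delta-C\,\mathbb ER(\mathsf P,\mathsf U_J)>0 .$$
Let $Z$ be $\Delta$ divided by the smallest probability of an atom of $\mathsf P$. Then
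$$\mathbb E[D(\mathsf P,p)\wedge Z]\ge\Delta\qquad\text{for all }p\in(0,1). \tag{8}$$
Indeed, if the truncation affects an atom then that atom alone contributes at least $\Delta$, and otherwise (1) applies.

*A random problem.* Let $N\ge2J$, and let $\mathsf X$ be uniform on $\{1,\dots,n\}$. Independently for each $x$, draw $(\eta(x),u(x))$ as a copy of $(\mathsf P,\mathsf U)$. The base class has $J$ *planted* classifiers $f_1,\dots,f_J$, whose values at $x$ are independent roundings of $u(x)$. It also has $N-J$ *decoys*, all of whose values are independent roundings of $\bar u$. Ties are broken by independent uniform priorities. The average of the planted classifiers lies in $\mathcal H$, so
$$\mathbb E\,\mathcal R_{\mathcal H}\le\mathbb ER(\mathsf P,\mathsf U_J). \tag{9}$$

*The planted classifiers are rarely returned.* With probability at least $1-m^2/n$ the sampled instances are distinct. Condition on such a labelled sample and on the booster's randomness. Because $\mathsf P$ and $\mathsf U$ are uncorrelated, observing one label at $x$ leaves the mean of $u(x)$ equal to $\bar u$. Different instances remain independent. Hence each single $f_j$ has exactly the distribution of a decoy, and is independent of the decoys.

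Consider several runs of the booster on this sample. In run $0$ the weak learner has only the decoys. In run $j$ it has the decoys and $f_j$. In the true run it has the whole class.

In run $j$, the $N-J+1$ classifiers, with their priorities, are independent and identically distributed. They are treated symmetrically, and at most $K$ of them are ever selected. So $f_j$ is selected in run $j$ with probability at most $K/(N-J+1)$.

Suppose this happens for no $j$. Then all the runs coincide, by induction on the calls: they make the same query, and on it the best decoy beats every $f_j$. Removing the conditioning, the true run differs from run $0$ with probability at most
$$\frac{JK}{N-J+1}+\frac{m^2}{n}.$$

*The regret.* The output of run $0$ depends only on the sample, the booster's randomness, and the decoys with their priorities. Given these, $\eta(x)$ is distributed as $\mathsf P$ at every unsampled $x$. By (8), the expected value of $D(\eta,\hat\eta)\wedge Z$ in run $0$ is at least $(1-m/n)\Delta$. The expected regret of the true run is therefore at least
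$$\Big(1-\frac mn\Big)\Delta-Z\Big(\frac{JK}{N-J+1}+\frac{m^2}n\Big).$$
Let $c:=\epsilon/(2JZ)$ and $K\le cN$. For large $n$ this bound exceeds $\Delta-2\epsilon$, which by (9) is at least $C\,\mathbb E\mathcal R_{\mathcal H}+\epsilon$. So the booster fails on some realisation of the problem. ∎

The obstacle is the access to the class. An algorithm that is given all of $\mathcal F$, and can for example form polynomials in all the base classifiers in the manner of Shalev-Shwartz et al. (2011), is not covered by the theorem.

## 6 The Price of Convexity

### 6.1 The Best Convex Surrogate

A surrogate with weight $\sigma$ is convex exactly when $\lambda_{-1}'=q\sigma$ is non-decreasing and $-\lambda_1'=(1-q)\sigma$ is non-increasing. This is the criterion of Reid and Williamson (2010, §6) in integrated form. Equivalently,
$$\sigma(v)\ge\nu(u,v)\,\sigma(u)\ \text{ for all }u,v,\qquad\text{where }\ \nu(u,v):=\frac{q(u)}{q(v)}\wedge\frac{1-q(u)}{1-q(v)}. \tag{10}$$
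Each $\nu(u,\cdot)$ satisfies the two monotonicity conditions. With the identity link and $u=\frac12$, it is the weight of their "minimal" convex proper loss. Define
$$C^{\mathrm{cx}}:=\min\{C\ge1:\ \nu(u,v)\,a_C(u)\le b_C(v)\text{ for all }u,v\in\mathcal V\}.$$
The minimum exists for the same reasons as that defining $C^*$.

**Theorem 9.** *The least ratio of a convex surrogate is $C^{\mathrm{cx}}$, and it is attained by the weight*
$$\sigma^{\mathrm{cx}}(v):=\max_{u\in\mathcal V}\ \nu(u,v)\,a_{C^{\mathrm{cx}}}(u).$$
*If $1\le C<C^{\mathrm{cx}}$, there is a single problem on which all convex surrogates of the form (3) have the same unique minimiser $h$, and $\mathcal R(h)>C\,\mathcal R_{\mathcal H}$.*

**Proof.** The function $\sigma^{\mathrm{cx}}$ is positive and continuous. It defines a convex surrogate because maxima preserve the two monotonicity conditions. It lies between $a_{C^{\mathrm{cx}}}$ and $b_{C^{\mathrm{cx}}}$, so its ratio is at most $C^{\mathrm{cx}}$ by Theorem 5.

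If $1\le C<C^{\mathrm{cx}}$, then $\nu(v_1,v_2)a_C(v_1)>b_C(v_2)$ for some $v_1,v_2$. Apply Lemma 4 with $\theta=\nu(v_1,v_2)$. By (10), its conclusion holds for every convex weight, and a strict local minimiser of a convex function is its unique minimiser. Lemma 2 disposes of the surrogates that have no weight. ∎

*Surrogate tuning* means choosing the convex weight to suit the data (Nock and Nielsen, 2008; Reid and Williamson, 2010, §8). By Theorem 9, tuning with full knowledge of the distribution has the same worst case as the fixed weight $\sigma^{\mathrm{cx}}$. Giving up convexity, on the other hand, can gain an unbounded factor.

**Theorem 10.** *For every $\epsilon\in(0,1]$ there is a reference loss with*
$$C^*\le C(\rho)\le1+\epsilon\qquad\text{and}\qquad C^{\mathrm{cx}}\ge1/\epsilon .$$

The proof is in Appendix A.

The known limitations of convex surrogates mostly concern 0-1 loss. Long and Servedio (2010) showed that convex potential boosters fail under label noise, and Ben-David et al. (2012) showed that hinge loss is nearly the best convex choice under a margin assumption. Closest to Theorem 10 is the work of Diakonikolas et al. (2020). Under distributional assumptions, they showed that stationary points of a non-convex surrogate learn halfspaces better than minimisers of convex ones. In Theorem 10 the guarantee is within $1+\epsilon$ of optimal and holds for every distribution and every convex class.

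### 6.2 Square Loss

The loss in Theorem 10 is specially constructed, but a gap also appears for familiar losses. Let $D(\eta,p)=(\eta-p)^2$, so that $\omega=1$ and $\rho=2q'$. Then (5) becomes $S_C/G=2q[u,v]\varphi(t)$. Taking $\eta=q(u)$ gives $t=1$ and $2\varphi(1)=1$. Together with Lemma 3, this yields
$$\max_uq[u,v]\le a_C(v)\le2k_-\max_uq[u,v],\qquad 2k_+\min_uq[u,v]\le b_C(v)\le4C\,q'(v). \tag{11}$$

**Corollary 11.** *For square loss, suppose $0<\alpha\le q[u,v]/\sigma(v)\le\beta$ for all $u,v\in\mathcal V$. Then*
$$C(\sigma)\le\frac{(\alpha+\beta)^2}{4\alpha\beta}.$$

**Proof.** For this value of $C$ we have $k_+/k_-=\beta/\alpha$. By (11), Theorem 5 applies with $r=2k_-\beta=2k_+\alpha$. ∎

With $\sigma=1$, this improves the factor $\beta/\alpha$ of Gollakota et al. (2023, Theorem 2.1) in our setting. It also shows how to do better. The matching loss has constant weight, and the weight of the reference loss follows the *tangent* slope of $q$. A good weight follows the *secant* slopes.

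Call an inverse link $q\colon\mathbb R\to(0,1)$ *sigmoidal* if:

- $q(0)=\frac12$;
- $q'$ is positive, continuous, even, and non-increasing on $[0,\infty)$;
- for some $A$, we have $(1+v)^2q'(v)\le A(1+u)^2q'(u)$ whenever $0\le u\le v$.

The logistic, normal and Cauchy distribution functions are sigmoidal.

**Theorem 12.** *Take square loss with a sigmoidal $q$ on $\mathcal V=[-B,B]$, where $B\ge1$, and let $\sigma^{\log}(v):=1/(1+|v|)$. With constants depending only on $q$,*
$$C^*\asymp C(\sigma^{\log})\asymp\frac1{B\,q'(B)},\qquad C^{\mathrm{cx}}\asymp\frac1{q'(B)},\qquad C(\rho)\gtrsim\frac1{q'(B)} .$$

**Proof.** We first show that, for $0\le v\le B$ and $u\in\mathcal V$,
$$q[v,B]\le q[u,v]\le q'(0)\wedge\frac1v .$$
Every secant slope is at most $q'(0)$. If $u\ge0$, concavity on $[0,B]$ gives $q[v,B]\le q[u,v]\le q[0,v]\le1/v$. If $u<0$, then $q[u,v]\le1/(v-u)\le1/v$. In that case $q[u,v]$ is also a weighted average of $q[0,|u|]$ and $q[0,v]$, and both are at least $q[0,B]\ge q[v,B]$.

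The mean of $(1+c)^{-2}$ over $c\in[v,B]$ is $1/((1+v)(1+B))$. So the third sigmoidal condition gives
$$\frac{(1+B)\,q'(B)}{A}\le\frac{q[u,v]}{\sigma^{\log}(v)}\le1+q'(0).$$
By symmetry this also holds for $v<0$. Corollary 11 now gives $C(\sigma^{\log})\lesssim1/(Bq'(B))$. Applied to $\sigma=1$, it gives $C^{\mathrm{cx}}\le q'(0)/q'(B)$.

For the lower bounds, put $c_0:=q(1)-\frac12>0$. From (11),
$$a_C(B)\ge q[0,B]\ge c_0/B,\qquad a_C(0)\ge q'(0),\qquad b_C(B)\le4Cq'(B).$$
Taking $\eta=0$ and $u=B$ in the definition of $b_C(0)$ gives $b_C(0)\le2C/B$. We use these bounds in three necessary conditions.

- The condition $a_C(B)\le b_C(B)$ gives $C^*\ge c_0/(4Bq'(B))$.
- The condition $\nu(0,B)a_C(0)\le b_C(B)$, with $\nu(0,B)\ge\frac12$, gives $C^{\mathrm{cx}}\ge q'(0)/(8q'(B))$.
- The condition $a_C(B)/\rho(B)\le b_C(0)/\rho(0)$, from Theorem 5, gives $C(\rho)\ge c_0q'(0)/(2q'(B))$. ∎

| Inverse link | Best surrogate | Best convex surrogate | Square loss itself |
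|---|---|---|---|
| Logistic | $\Theta(e^B/B)$ | $\Theta(e^B)$ | $\Omega(e^B)$ |
| Normal | $\Theta(e^{B^2/2}/B)$ | $\Theta(e^{B^2/2})$ | $\Omega(e^{B^2/2})$ |
| Cauchy | $\Theta(B)$ | $\Theta(B^2)$ | $\Omega(B^2)$ |

Table 1: Ratios for square loss with scores in $[-B,B]$.

The weight $\sigma^{\log}$ defines the margin loss
$$\phi(z)=\int_z^B\frac{1-q(s)}{1+|s|}\,ds,$$
which grows logarithmically as the margin becomes negative. Square loss with the logistic link is, up to scaling, the bounded loss used in SavageBoost (Masnadi-Shirazi and Vasconcelos, 2008). For large $B$, boosting $\phi$ therefore has a better worst-case ratio for that loss than boosting the loss itself. A similar reweighting by inverse margin was used by Chandrasekaran et al. (2024) to learn halfspaces with Massart noise.

## 7 Conclusions

Once a surrogate is judged by all of its stationary points, the question of the best surrogate for a strictly proper composite loss has an exact answer. A finite ratio forces properness and determines the link. What remains free is the weight, and an optimal weight is the envelope $a_{C^*}$. Convexity adds the constraint (10), which ties together the weights at different scores, and this constraint can cost an unbounded factor. By contrast, restricting a booster to gradient steps on one fixed loss costs nothing.

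These are worst-case statements about regret, with bounded scores. They do not rank surrogates on a particular distribution, and they do not cover 0-1 loss, which is not strictly proper.

The argument also depends on the scores being scalar, since every continuous choice of slopes then integrates to a loss. With more classes, a pointwise optimal vector field need not be a gradient. We do not know whether an optimal multiclass booster can always be obtained from a surrogate loss.

## A Example Showing that Convexity Can Be Arbitrarily Expensive

We prove Theorem 10. The idea is to make the link and the weight function grow exponentially, while their quotient $\rho$ drifts very slowly but without bound.

Fix $\epsilon\in(0,1]$. Put $\kappa:=2/\epsilon$ and $\delta:=(\kappa+1)^{-2}$, so that $\delta\le\epsilon\wedge\frac12$. For a large number $n$, use the coordinate $x(p):=2n(p-\frac14)$ on probabilities. Define
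$$r(x):=(1+\max(x,0))^\delta,\qquad\varpi(x):=r(x)e^x .$$
The link is $p\mapsto e^{x(p)}$ on $[\frac14,\frac34]$, so $\mathcal V=[1,e^n]$. The weight function is $w(p):=4n^2\varpi(x(p))$. Hence $\rho(e^x)=2n\,r(x)$. In the new coordinate the regret is $\tilde D(\xi,z)=\int_z^\xi(\xi-c)\varpi(c)\,dc$.

**Convex surrogates.** We have $\nu(e^n,1)=\frac13$. With $C=C^{\mathrm{cx}}$, Lemma 3 gives $\frac13k_-\rho(e^n)\le k_+\rho(1)$. Since $k_+/k_-\le4C$,
$$C^{\mathrm{cx}}\ge\frac{(1+n)^\delta}{12}.$$
This is at least $1/\epsilon$ for large $n$.

**The reference loss.** By (4) and Theorem 5, it suffices to show that $S_{1+\epsilon}\le\rho(v)G$. Let $\xi,z,x$ be the coordinates of $\eta,q(u),q(v)$, so that $x,z\in[0,n]$. By (2), the required inequality is
$$(\xi-x)\,I\le\tilde D(x,z)+\epsilon\tilde D(\xi,z),\qquad I:=\int_x^z(r(c)-r(x))e^c\,dc. \tag{12}$$
As $r$ is non-decreasing, $I\ge0$ for either order of $x$ and $z$. We may therefore assume that $\xi>x$.

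We use two facts, valid for $0\le c\le d$:
$$\frac{r(d)}{r(c)}\le(1+d-c)^\delta\le1+\delta(d-c), \tag{13}$$
$$\int_c^d(d-s)\varpi(s)\,ds\le\int_c^d\varpi(s)\,ds\le\varpi(d). \tag{14}$$
The second inequality in (14) holds because $r$ is non-decreasing. The first follows by integrating the second with respect to its upper limit. Put $\Omega:=|\int_x^z\varpi|$.

*Case $z\le x$.* By (13) and (14),
$$I=\int_z^x\Big(\frac{r(x)}{r(c)}-1\Big)\varpi(c)\,dc\le\delta\int_z^x(x-c)\varpi(c)\,dc\le\delta\,\Omega .$$
Also $\tilde D(\xi,z)\ge(\xi-x)\Omega$. Since $\delta\le\epsilon$, (12) follows.

*Case $z>x$.* Let $l:=z-x$. Now $I=\int_x^z(1-r(x)/r(c))\varpi(c)\,dc$ and $\tilde D(x,z)=\int_x^z(c-x)\varpi(c)\,dc$. So (13) and (14) give
$$I\le\delta\tilde D(x,z),\qquad I\le\big(1-(1+l)^{-\delta}\big)\Omega,\qquad\tilde D(x,z)\ge(l-1)\Omega. \tag{15}$$
If $\xi-z\ge\kappa$, then
$$\epsilon\tilde D(\xi,z)\ge\tfrac\epsilon2\,\varpi(z)(\xi-z)^2\ge(\xi-z)\Omega\ge(\xi-z)I .$$
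If $\xi-z<\kappa$, then $\xi-x<l+\kappa$. In both cases
$$(\xi-x)I-\epsilon\tilde D(\xi,z)\le(l+\kappa)I .$$

It remains to show that $(l+\kappa)I\le\tilde D(x,z)$. When $l+\kappa\le1/\delta$, this follows from the first bound in (15). Otherwise
$$(l+\kappa)(1+l)^{-\delta}\ge(l+\kappa)^{1/2}\ge\delta^{-1/2}=\kappa+1,$$
and the other two bounds in (15) give $(l+\kappa)I\le(l-1)\Omega\le\tilde D(x,z)$.

This proves (12), so $C(\rho)\le1+\epsilon$ for every $n$. ∎
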